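# The Minimax Regret of Smooth Opponent Models in Majoritarian Colonel Blotto without a Budget Advantage

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to absolute constants, how well a Colonel Blotto player can act when she knows only the distributions of finitely many $r$-dimensional statistics of the opponent's allocation. The statistics may be any Borel maps that are $C^\infty$ on a dense open set, and there is no bound on their number. Suppose the player must win a majority of an odd number $K$ of battlefields and her budget is at most the opponent's. For $1\le r\le K-3$, every such model has minimax regret at least $\frac1{4000}\sqrt{1-r/K}$, while ordinary $r$-order marginals have minimax regret at most $4\sqrt{1-r/K}$. Zero regret first becomes possible at $r=K-2$ for equal budgets and at $r=K-1$ against a richer opponent.

The construction also gives an exact result for every payoff determined by the set of battlefields won. Against a strictly richer opponent, the least payoff ambiguity of such a model is twice the largest degree-$r$ uniform approximation error of the payoff with one battlefield conceded.

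## 1 Introduction

A player who compresses her beliefs about an opponent wants the compressed model to lead to good decisions. Zhang et al. [2026] study this problem in continuous Colonel Blotto, for models that retain the distributions of finitely many statistics of the opponent's allocation. They characterize the models that preserve continuous payoffs and show that marginals of increasing order form a strict hierarchy. Their leading example is the majoritarian game, in which first-order marginals misvalue some allocations. That example forces no regret, and their regret lower bound requires strong concavity, which the majoritarian payoff lacks.

How much does compression cost in this game, and can better statistics avoid the cost? For a player without a budget advantage, we show that no finite family of smooth $r$-dimensional statistics improves on $r$-order marginals by more than a constant factor. The regret tends to zero only when $r/K$ tends to one.

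**Example 1 (Forced regret on three battlefields).** Let $\mu^-$ be uniform on $(1,2,4),(2,4,1),(4,1,2)$, and let $\mu^+$ be uniform on the remaining permutations of $(1,2,4)$. The two laws have the same battlefield marginals. Give the player budget $4$. To win two battlefields against an atom, she must put more than $1$ against its $1$ and more than $2$ against its $2$. Her coordinates then lie in $(1,2)$, $(2,3)$ and $[0,1)$, so one allocation beats at most one of the six atoms. Each law allows a winning probability of $1/3$, but the two winning probabilities of any allocation sum to at most $1/3$. Every rule based on the marginals therefore has regret at least $1/6$ against one of the laws.

This variant of the example of Zhang et al. is fragile, since the distribution of $y_1-y_2$ separates the two laws. A general lower bound must defeat every finite list of such statistics, with a loss that does not decay as the list or the number of battlefields grows.

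**Contributions.** Table 1 lists the results and their hypotheses. **Ambiguity** (Section 3): near a suitable point, finitely many smooth $r$-dimensional statistics constrain the pattern of wins no more than $r$-order marginals do (Theorem 1). This determines the least possible ambiguity of every win rule against a richer opponent (Theorem 2). **Regret** (Section 4): in the majoritarian game without a budget advantage, a constant fraction of the hidden payoff gap becomes regret. This gives matching bounds at every order (Theorem 3).

Table 1: Main results. The player's budget is $b$ and the opponent's is $B$.

| Result | Statement | Payoff | Setting |
|---|---|---|---|
| Thm. 1 | Smooth statistics hide a gap of nearly twice the approximation error | Any win rule | Open subset of $\mathbb R^n$ |
| Thm. 2 | Exact least ambiguity of smooth states | Any win rule | $b<B$ |
| Thm. 3 | Regret $\Theta(\sqrt{1-r/K})$ below an exact cutoff, zero from the cutoff on | Majority | $b\le B$, $K$ odd |

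**Why smooth statistics.** Some regularity is needed for dimension to matter. By the superposition theorem of Kolmogorov [1957], as sharpened by Fridman [1967], an $n$-dimensional cube carries $2n+1$ Lipschitz functions $\rho_\ell$ such that every continuous function is a sum $\sum_\ell\phi_\ell\circ\rho_\ell$ with continuous $\phi_\ell$. The distributions of $2K-1$ Lipschitz scalar statistics can therefore identify the opponent's law. Finiteness is also needed, because the family of all linear scalar statistics identifies the law [Cramér and Wold, 1936]. Our class contains marginals, linear projections, polynomial features, order statistics, grid histograms, and features computed by ReLU or sigmoid networks.

**Related work.** The closest work is Zhang et al. [2026], whose model and notion of ambiguity we use. Their hierarchy theorem separates criterion values for coordinate blocks, using a product payoff and $K\ge2(r+1)$. Decision-level sufficiency is studied in other settings by Plummer [2026] and Guo [2026].

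On the Boolean cube, the duality between polynomial approximation and pairs of laws with equal $r$-order marginals is developed by Bogdanov et al. [2016]; see also Bogdanov et al. [2019] and Williamson [2021]. Majority has linear approximate degree [Paturi, 1992], with an explicit dual witness due to Bun and Thaler [2013]. These results concern coordinate observables and a fixed test. We must also handle nonlinear observables, an exact budget, and a player who chooses her test from a continuum.

The limits of smooth superpositions are classical [Vitushkin and Henkin, 1967, Kaufman, 1974]. For example, Fridman [1972] proves that sums of functions of finitely many fixed $C^2$ maps from the three-dimensional cube to the plane are nowhere dense in $L^2$. Theorem 1 gives a sharp quantitative obstruction that does not depend on the number of maps. Its proof uses two old ideas: counting Taylor coefficients, which goes back to Hilbert [1902], and annihilating superpositions by differential operators, as Diaconis and Shahshahani [1984] do for ridge functions.

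## 2 The state-based decision problem

### 2.1 Win rules

The player chooses $\mathbf x\in\mathcal X:=\{\mathbf x\in\mathbb R_+^K:\sum_kx_k=b\}$. The opponent's allocation has law $\mu$ on $\mathcal Y:=\{\mathbf y\in\mathbb R_+^K:\sum_ky_k=B\}$, where $b,B>0$. We use a single opponent type, so the lower bounds also apply to Bayesian models that contain this case.

The *win vector* is $w(\mathbf x,\mathbf y):=(\mathbf 1\{x_k>y_k\})_k$. A *win rule* is a function $f:\{0,1\}^K\to\mathbb R$, and its criterion is
$$F_\mu(\mathbf x):=\int f(w(\mathbf x,\mathbf y))\,d\mu(\mathbf y).$$
Write $|s|$ for the number of ones in $s\in\{0,1\}^n$, and let $\mathrm{Maj}_n(s):=\mathbf 1\{|s|>n/2\}$.

### 2.2 Smooth opponent states

**Definition 1 (Smooth state of dimension $r$).** *Let $\mathcal S_r$ be the set of finite families $\rho=(\rho_1,\dots,\rho_L)$ of Borel maps $\mathcal Y\to\mathbb R^r$, each $C^\infty$ on a dense open subset of the relative interior of $\mathcal Y$. The state of $\mu$ is the tuple of pushforward laws $R_\rho(\mu):=((\rho_\ell)_\#\mu)_{\ell\le L}$.*

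The *$r$-order state* $\mathsf M^{(r)}\in\mathcal S_r$ consists of the maps $\mathbf y\mapsto\mathbf y_A$ with $|A|=r$.

**Definition 2 (Ambiguity and minimax regret).** *For a fixed win rule, let*
$$\mathrm{Amb}(\rho):=\sup_{\mathbf x\in\mathcal X}\ \sup_{R_\rho(\mu)=R_\rho(\nu)}|F_\mu(\mathbf x)-F_\nu(\mathbf x)|,$$
$$\mathrm{Reg}(\rho):=\inf_\Lambda\sup_\mu\Big(\sup_{\mathcal X}F_\mu-\mathbb E_{\mathbf x\sim\Lambda(R_\rho(\mu))}F_\mu(\mathbf x)\Big),$$
*where $\Lambda$ ranges over all maps from states to probability measures on $\mathcal X$.*

A rule thus receives the state exactly, may randomize, and has no computational constraint.

### 2.3 Polynomial approximation

For $f:\{0,1\}^n\to\mathbb R$, let $E_r(f):=\min_{\deg p\le r}\max_s|f(s)-p(s)|$. Put $\chi_S(s):=\prod_{k\in S}(2s_k-1)$. Linear programming duality gives
$$E_r(f)=\max\Big\{\sum_s\psi(s)f(s):\ \psi\in\operatorname{span}\{\chi_S:|S|>r\},\ \sum_s|\psi(s)|\le1\Big\}.\tag{1}$$

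## 3 Ambiguity of smooth opponent states

### 3.1 Hiding a win pattern

**Theorem 1 (Hidden win patterns).** *Let $1\le r<n$, let $\Omega\subseteq\mathbb R^n$ be nonempty and open, and let $\rho_1,\dots,\rho_L:\Omega\to\mathbb R^r$ be $C^\infty$. There is $\mathbf c\in\Omega$ with the following property. For every $f:\{0,1\}^n\to\mathbb R$ and $\varepsilon>0$, there are absolutely continuous probability measures $\pi^\pm$, compactly supported in $\Omega$, such that $(\rho_\ell)_\#\pi^+=(\rho_\ell)_\#\pi^-$ for all $\ell$ and*
$$\int f(w(\mathbf c,\mathbf z))\,d(\pi^+-\pi^-)(\mathbf z)\ \ge\ 2E_r(f)-\varepsilon.$$

*Proof sketch.* For each set $S$ of more than $r$ coordinates, a dimension count gives a differential operator in those coordinates that annihilates every $\phi\circ\rho_\ell$. Its adjoint produces signed densities with zero pushforwards. When we zoom in on $\mathbf c$ at a different rate in each coordinate, one monomial of the operator dominates and the win pattern is unchanged. The densities can then approximate the character $\chi_S$ of the win pattern in $L^1$. We combine them according to (1). Appendix A has the full proof. □

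The constant $2E_r(f)$ is best possible, because $r$-order marginals determine the expectation of every polynomial of degree $r$ in the win vector.

### 3.2 The least ambiguity against a richer opponent

Let $f^k:\{0,1\}^{K-1}\to\mathbb R$ denote $f$ with its $k$th bit fixed to $0$.

**Theorem 2 (Least ambiguity).** *Let $b<B$ and $1\le r\le K-2$. For every win rule $f$,*
$$\min_{\rho\in\mathcal S_r}\mathrm{Amb}(\rho)=2\max_{k}E_r(f^k).$$

*Proof. Lower bound.* Relabel so that $k=K$ attains the maximum, and parametrize $\mathcal Y$ by $\mathbf y=(\mathbf z,B-\sum_kz_k)$. Choose a nonempty open set $\Omega\subseteq\{\mathbf z>0:\sum_kz_k<b\}$, of $\ell_1$-diameter less than $B-b$, on which all the observables are $C^\infty$. Take $\mathbf c$ from Theorem 1. The allocation $(\mathbf c,b-\sum_kc_k)$ loses battlefield $K$ throughout $\Omega$, so its payoff there is $f^K(w(\mathbf c,\mathbf z))$. Hence $\mathrm{Amb}(\rho)\ge2E_r(f^K)$.

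*Upper bound.* Partition $\mathcal Y$ by a grid of half-open cubes of side less than $(B-b)/K$, and let the integer $j(\mathbf y)$ index the cell of $\mathbf y$. For $|A|=r$, set $\rho_A(\mathbf y):=\mathbf y_A+2Bj(\mathbf y)\mathbf 1$. This family lies in $\mathcal S_r$, and $\rho_A$ determines both $j(\mathbf y)$ and $\mathbf y_A$.

Fix $\mathbf x$, a cell, and a point $\mathbf y^0$ of that cell. Some $k$ has $y_k^0-x_k\ge(B-b)/K$, so $\mathbf x$ loses battlefield $k$ on the whole cell. There the payoff is within $E_r(f^k)$ of a polynomial of degree at most $r$ in the win vector. Multiplying these polynomials by the indicators of their cells and adding gives a function $\sum_A\phi_A\circ\rho_A$ with bounded Borel $\phi_A$. The state determines its expectation, so $\mathrm{Amb}(\rho)\le2\max_kE_r(f^k)$. □

**Remark 1 (The hierarchy).** Let $b<B$ and $f(s)=s_1\cdots s_{r+1}$. Once $K\ge r+2$, no state in $\mathcal S_r$ preserves this $(r+1)$-local payoff. For $K=r+1$, the state $\mathsf M^{(r)}$ identifies $\mu$. So $K\ge r+2$ is the optimal replacement for the condition $K\ge2(r+1)$ of Zhang et al. [2026, Theorem 4], and it holds for all smooth states. For the $\{0,1\}$-valued parity rule, every state in $\mathcal S_{K-2}$ has ambiguity $1$.

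## 4 Regret in majoritarian Blotto

In this section $K=2m-1\ge3$, the win rule is $\mathrm{Maj}_K$, and $b\le B$.

### 4.1 Approximating majority

When $r$ is a small enough fraction of $n$, the order of $E_r(\mathrm{Maj}_n)$ follows from Paturi [1992]. We need the whole range, so Appendix B derives the following estimate by standard methods.

**Proposition 1 (Approximation error of majority).** *For $1\le r<n$,*
$$\tfrac1{12}\sqrt{1-r/n}\ \le\ E_r(\mathrm{Maj}_n)\ \le\ 2\sqrt{1-r/n}.$$

### 4.2 Confining the player

Theorem 1 alone forces no regret. Its laws are concentrated near one point, and the player can beat both by moving a little budget from one battlefield to the others. We therefore need a background law that charges a fixed price for leaving a prescribed region, however small the move and however large $K$ is.

A common rescaling of the budgets preserves both the game and the class $\mathcal S_r$. We use it to set $b=K+\frac1{12}$.

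**Lemma 1 (Confining law).** *Let $B\ge b=K+\frac1{12}$, and let $t_1,\dots,t_K\ge1$ satisfy $\sum_kt_k<b$. Put $C:=\{\mathbf x\in\mathcal X:x_k>t_k\text{ for all }k\}$. There is a law $\sigma$ on $\mathcal Y$ with $F_\sigma=1$ on $C$ and $F_\sigma\le1-\frac1{75}$ on $\mathcal X\setminus C$.*

*Proof sketch.* One component of $\sigma$ plays the thresholds $t_k$ on a random set of battlefields. It penalizes allocations outside $C$ that have no large coordinate. A second component splits two units at random within each pair of a random matching. It penalizes every allocation with a large coordinate. See Appendix C. □

### 4.3 The minimax regret

Define the cutoff
$$d:=\begin{cases}K-2,&b=B,\\K-1,&b<B.\end{cases}$$

**Theorem 3 (Minimax regret of smooth states).** *Let $K\ge3$ be odd, let $b\le B$, let the win rule be $\mathrm{Maj}_K$, and let $1\le r<K$.*

(a) *If $r<d$, then for every $\rho\in\mathcal S_r$ there are laws $\mu^\pm$ with $R_\rho(\mu^+)=R_\rho(\mu^-)$ such that every randomized allocation has regret at least*
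$$\tfrac1{4000}\sqrt{1-r/K}$$
*against one of them. In particular, $\mathrm{Reg}(\rho)$ is at least this large.*

(b) $\mathrm{Reg}(\mathsf M^{(r)})\le4\sqrt{1-r/K}$.

(c) *If $r\ge d$, then $\mathrm{Reg}(\mathsf M^{(r)})=0$.*

*Proof sketch of* (a). We mix the confining law, one of the hidden laws $\pi^\pm$, and a single atom. Inside $C$ the player has a small spare budget. She can spend it to beat $\pi^\pm$ for certain, or spend it to beat the atom and accept her chances against $\pi^\pm$. We weight the atom so that the first choice is better under $\pi^-$ and the second under $\pi^+$. Appendix D has the full proof. □

*Proof of* (b). Let $p$ attain $E_r(\mathrm{Maj}_K)$. The state determines $\mathbf x\mapsto\int p(w(\mathbf x,\mathbf y))\,d\mu$, which is uniformly within $E_r(\mathrm{Maj}_K)$ of $F_\mu$. An $\varepsilon$-maximizer of this function has regret at most $2E_r(\mathrm{Maj}_K)+\varepsilon$. Apply Proposition 1 and let $\varepsilon\to0$. □

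*Proof of* (c). If $r=K-1$, the state identifies $\mu$. Otherwise $b=B$ and $r=K-2$. Let $P$ be the polynomial of degree at most $K-2$ with $P(j)=\mathbf 1\{j\ge m\}$ for $j=1,\dots,K-1$. Equal budgets give $1\le|w(\mathbf x,\mathbf y)|\le K-1$ whenever $\mathbf y\ne\mathbf x$. Hence $F_\mu(\mathbf x)=\int P(|w(\mathbf x,\mathbf y)|)\,d\mu$ whenever $x_1$ is not an atom of the first marginal of $\mu$.

The state determines both this dense set of allocations and the values of $F_\mu$ on it. The allocations that beat a given $\mathbf y$ form an open set, so $F_\mu$ is lower semicontinuous by Fatou's lemma. Its supremum over the dense set is therefore its supremum over $\mathcal X$. □

**Remark 2 (Comparison with raw samples).** On $T$ opponent allocations, the player's allocations induce at most $(T+1)^K$ patterns of outcomes. By symmetrization, empirical maximization over $T$ independent samples of the whole allocation has expected regret $O(\sqrt{K\log(T+1)/T})$. Under the hypotheses of Theorem 3 with $K\ge5$, a sample of size $O(K\log K)$ thus has smaller worst-case regret than exact knowledge of any smooth state of dimension at most $K/2$.

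**Conclusion.** In majoritarian Blotto with an odd number of battlefields and no budget advantage, the best smooth state of dimension $r$ has minimax regret of order $\sqrt{1-r/K}$ below the cutoff $d$, and zero from the cutoff on. Marginals attain this order, and no finite number of further smooth statistics of the same dimension improves it.

**Limitations.** The constants in Theorem 3 are far apart, and our lower bounds on regret do not cover $b>B$. The hard laws depend on the statistics and may vary on very fine scales, which we do not quantify. The argument uses the discontinuity of winning a battlefield and does not apply to Tullock payoffs. We do not treat regularity between Lipschitz and $C^\infty$. The upper bound is not an efficient algorithm.

## A Hidden win patterns

*Full proof of Theorem 1.* Fix positive weights $\omega_1,\dots,\omega_n$ that are linearly independent over $\mathbb Q$. Distinct multi-indices $\alpha$ then have distinct weights $\omega\cdot\alpha$.

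*Step 1 (Annihilating operators).* Let $S\subseteq[n]$ with $|S|>r$, and let $\Omega'\subseteq\Omega$ be nonempty and open. We claim that on some nonempty open subset of $\Omega'$ there is an operator
$$P_S=\partial^{\alpha_S}-\sum_{\alpha:\ \omega\cdot\alpha<\omega\cdot\alpha_S}p_{S,\alpha}(\mathbf z)\,\partial^\alpha,$$
with smooth coefficients and with $\alpha_S$ supported in $S$, such that $P_S(\phi\circ\rho_\ell)=0$ for all $\ell$ and all $\phi\in C^\infty(\mathbb R^r)$.

For $|\alpha|\le N$, the chain rule gives
$$\partial^\alpha(\phi\circ\rho_\ell)=\sum_{|\beta|\le N}a_{\alpha,\ell,\beta}\cdot(\partial^\beta\phi)\circ\rho_\ell,$$
where the $a_{\alpha,\ell,\beta}$ are smooth and do not depend on $\phi$. The vector $a_\alpha(\mathbf z):=(a_{\alpha,\ell,\beta}(\mathbf z))_{\ell,\beta}$ has $L\binom{N+r}{r}$ entries. There are $\binom{N+|S|}{|S|}$ multi-indices supported in $S$ with $|\alpha|\le N$. Since $|S|>r$, we can fix $N$ so that the second number exceeds the first. The corresponding vectors are then linearly dependent at every point.

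List these multi-indices as $\alpha^1,\alpha^2,\dots$ by increasing weight. Let $j$ be least such that $a_{\alpha^1},\dots,a_{\alpha^j}$ are dependent at every point of $\Omega'$. The first $j-1$ vectors are independent at some point, and hence on a neighborhood of it. On that neighborhood $a_{\alpha^j}$ is a linear combination of them. The coefficients are smooth, as one sees by inverting the Gram matrix. This proves the claim with $\alpha_S=\alpha^j$.

Apply the claim to each $S$ in turn, shrinking the open set each time. All the operators are then defined on one nonempty open set $\Omega_0$. Fix $\mathbf c\in\Omega_0$.

*Step 2 (Rescaling).* For $\tau>0$ let $\Phi_\tau(\mathbf u):=\mathbf c+(\tau^{\omega_k}u_k)_k$. Then
$$w(\mathbf c,\Phi_\tau(\mathbf u))=w(\mathbf 0,\mathbf u).\tag{2}$$
Fix $\xi\in C_c^\infty(\mathbb R^n)$. For small $\tau$, the map $\Phi_\tau$ sends the support of $\xi$ into $\Omega_0$, and we can define
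$$g_{S,\tau}:=\partial^{\alpha_S}\xi-\sum_\alpha(-1)^{|\alpha_S|-|\alpha|}\,\tau^{\omega\cdot(\alpha_S-\alpha)}\,\partial^\alpha\big[(p_{S,\alpha}\circ\Phi_\tau)\,\xi\big].$$
For smooth $h$, integration by parts gives
$$\int(h\circ\Phi_\tau)\,g_{S,\tau}\,d\mathbf u=(-1)^{|\alpha_S|}\tau^{\omega\cdot\alpha_S}\int\xi\cdot\big((P_Sh)\circ\Phi_\tau\big)\,d\mathbf u .$$
Consequently
$$\int\phi(\rho_\ell(\Phi_\tau(\mathbf u)))\,g_{S,\tau}(\mathbf u)\,d\mathbf u=0\qquad\text{for all $\ell$ and all smooth }\phi.\tag{3}$$
Every exponent of $\tau$ in the definition of $g_{S,\tau}$ is positive. Each derivative of $p_{S,\alpha}\circ\Phi_\tau$ stays bounded on the support of $\xi$ as $\tau\to0$. Hence $g_{S,\tau}\to\partial^{\alpha_S}\xi$ in $L^1(\mathbb R^n)$.

*Step 3 (Approximating a character).* For every integer $j\ge0$, each $v\in L^1(\mathbb R)$ with $\int v=0$ is an $L^1$-limit of $j$th derivatives of functions in $C_c^\infty(\mathbb R)$. Indeed, a bounded function that annihilates all these derivatives has zero $j$th distributional derivative. It is a bounded polynomial, hence constant, and so it annihilates $v$. The Hahn–Banach theorem gives the assertion.

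Let $G_S(\mathbf u):=\chi_S(w(\mathbf 0,\mathbf u))\mathbf 1_{[-1,1]^n}(\mathbf u)$. This is a product of functions of one variable. The factors with $k\in S$ have integral zero, and $(\alpha_S)_k=0$ for $k\notin S$. Approximating factor by factor shows that $G_S$ is an $L^1$-limit of functions $\partial^{\alpha_S}\xi$ with $\xi\in C_c^\infty(\mathbb R^n)$.

*Step 4 (Assembling the witness).* If $E_r(f)=0$, take $\pi^+=\pi^-$. Otherwise let $\psi=\sum_{|S|>r}\hat\psi_S\chi_S$ attain (1), so that $\sum_s|\psi(s)|=1$. Put $G:=\sum_S\hat\psi_SG_S$. Each orthant of $[-1,1]^n$ has volume one, so
$$\|G\|_1=1,\qquad\int f(w(\mathbf 0,\mathbf u))\,G(\mathbf u)\,d\mathbf u=E_r(f).$$
Let $0<\delta<1$. Choose one $\xi$ for each $S$ by Step 3, and then one small $\tau$ common to all $S$ by Step 2, so that $g:=\sum_S\hat\psi_Sg_{S,\tau}$ satisfies $\|g-G\|_1\le\delta$. By linearity, $g$ satisfies (3).

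*Step 5 (Two laws with the same state).* Taking $\phi=1$ in (3) gives $\int g=0$. The positive and negative parts $g^\pm$ therefore give probability densities $2g^\pm/\|g\|_1$. Let $\pi^\pm$ be the images of these laws under $\Phi_\tau$. Smooth functions separate compactly supported measures, so (3) gives $(\rho_\ell)_\#\pi^+=(\rho_\ell)_\#\pi^-$. By (2), the payoff gap is
$$\frac2{\|g\|_1}\int f(w(\mathbf 0,\mathbf u))\,g(\mathbf u)\,d\mathbf u,$$
which tends to $2E_r(f)$ as $\delta\to0$. □

## B Approximating majority

*Proof of Proposition 1.* Write $D:=n-r$ and $E:=E_r(\mathrm{Maj}_n)$.

*Lower bound.* Let $a:=\lfloor n/2\rfloor\ge1$, and let $\mathrm{Bal}(s):=\mathbf 1\{|s|=a\}$ on $\{0,1\}^{2a}$. For even $n$,
$$\mathrm{Bal}(s)=1-\mathrm{Maj}_n(s)-\mathrm{Maj}_n(\mathbf 1-s).$$
For odd $n$,
$$\mathrm{Bal}(s)=\mathrm{Maj}_n(s,1)-\mathrm{Maj}_n(s,0),$$
and this difference lowers the degree of a multilinear polynomial by at least one. In both cases some polynomial $p$ of degree at most $2a-D$ satisfies $\|\mathrm{Bal}-p\|_\infty\le2E$.

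We test against a squared reproducing kernel. Expectations are uniform on $\{0,1\}^{2a}$. Set
$$I:=\lfloor(D-1)/4\rfloor,\quad\kappa_S:=\mathbb E[\chi_S\mid|s|=a],\quad h:=\sum_{|S|\le2I}\kappa_S\chi_S,\quad H:=\sum_{|S|\le2I}\kappa_S^2 .$$
Then $\mathbb Eh^2=H$. By symmetry $h$ is constant on $\{|s|=a\}$, and averaging shows that its value there is $H$. The function $\chi_{[2a]}h^2$ involves only characters of degree at least $2a-4I>2a-D$, so it is orthogonal to $p$. With $u_i:=4^{-i}\binom{2i}i$, we get
$$u_aH^2=\big|\mathbb E[\chi_{[2a]}h^2(\mathrm{Bal}-p)]\big|\le2EH .$$

When $|s|=a$, we have $\sum_St^{|S|}\chi_S(s)=(1-t^2)^a$. Hence $\kappa_S=0$ for odd $|S|$, and $\kappa_S=(-1)^i\binom ai/\binom{2a}{2i}$ for $|S|=2i$. It follows that
$$2E\ge u_aH=u_a\sum_{i=0}^I\frac{\binom ai^2}{\binom{2a}{2i}}=\sum_{i=0}^Iu_iu_{a-i}.$$
The sequence $u_i$ decreases, and $u_i\ge1/(2\sqrt i)$ for $i\ge1$. Since $I+1\ge D/4$,
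$$2E\ge(I+1)u_{I+1}u_a\ge\frac{\sqrt D}4\cdot\frac1{\sqrt{2n}}\ge\frac16\sqrt{D/n}.$$

*Upper bound.* Put $t_0:=\sqrt{D/n}$. Since $E\le\frac12$, we may assume $n\ge4D$. We estimate a polynomial with a zero of high order at $1$, in the style of Borwein et al. [1999].

Let $\psi$ attain (1), and put $\Psi(z):=\sum_s\psi(s)z^{|s|}$. Then $|\Psi|\le1$ on the unit circle. Because $\psi$ annihilates polynomials of degree at most $r$, the polynomial $\Psi$ is divisible by $(1-z)^{r+1}$. The coefficient of $z^{\lfloor n/2\rfloor}$ in $\Psi(z)/(1-z)$ is $\sum_{|s|\le n/2}\psi(s)=-E$.

Parametrize the circle by $z=(it-1)/(it+1)$ with $t\in\mathbb R$. Then $1-z=2/(1+it)$ and $|dz|=2\,dt/(1+t^2)$, and $Q(t):=(1+it)^n\Psi(z)$ is a polynomial of degree less than $D$. Cauchy's formula gives
$$E\le\frac1{2\pi}\oint\frac{|\Psi(z)|}{|1-z|}\,|dz|\le\frac1{2\pi}\int_{\mathbb R}\frac{|Q(t)|}{(1+t^2)^{n/2}}\,dt .$$
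The last integrand is at most $1$, so $|Q|\le e^{D/2}$ on $[-t_0,t_0]$. Let $t=t_0v$ with $|v|\ge4$. Chebyshev's bound on the growth of a polynomial outside an interval gives $|Q(t)|\le e^{D/2}(2|v|)^D$. Since $(1+v^2/N)^N$ increases in $N$ and $n/D\ge4$,
$$(1+t^2)^{n/2}\ge(1+v^2/4)^{2D}\ge(v/2)^{4D}.$$
For $|v|\ge4$ the integrand is therefore at most $(32\sqrt e/|v|^3)^D\le64/|v|^3$. We conclude that
$$E\le\frac{t_0}{2\pi}\Big(8+2\int_4^\infty\frac{64}{v^3}\,dv\Big)=\frac6\pi t_0\le2t_0.\qquad\square$$

## C The confining law

We use the following inequality [Feige, 2006, Theorem 1]. If $X$ is a sum of finitely many independent nonnegative random variables, each of mean at most $1$, then $\Pr[X<\mathbb EX+\delta]\ge\min\{\delta/(1+\delta),1/13\}$ for every $\delta>0$. In particular, if $W$ is a constant plus a sum of independent Bernoulli variables, then
$$\mathbb EW\le m-\tfrac1{12}\quad\Longrightarrow\quad\Pr[W<m]\ge\tfrac1{13}.\tag{4}$$

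*Full proof of Lemma 1.*

*Step 1 (Allocations with no large coordinate).* Define $\sigma_1$ by choosing a uniformly random partition of the battlefields into sets $A_0,A_1,A_2$ of sizes $\lfloor m/2\rfloor$, $\lceil m/2\rceil$ and $m-1$. Put $0$ on $A_0$, put $t_k$ on each $k\in A_1$, and divide the rest equally over $A_2$. Since $\sum_k(t_k-1)<\frac1{12}$, the rest exceeds $K-\lceil m/2\rceil\ge\frac32(m-1)$. Each battlefield of $A_2$ thus receives more than $\frac54$.

Every $\mathbf x\in C$ wins the $m$ battlefields of $A_0\cup A_1$. Now let $\mathbf x\notin C$ have $\max_kx_k\le\frac54$, and pick $k$ with $x_k\le t_k$. This allocation always loses all of $A_2$, so it loses the game whenever $k\in A_1$. That event has probability $\lceil m/2\rceil/K\ge\frac14$.

*Step 2 (The matching law).* The second component uses the uniform marginals familiar from Gross and Wagner [1950]. Choose a battlefield $k_0$ uniformly at random, and a uniformly random perfect matching of the others. Put $1$ on $k_0$. Independently for each pair, put $(U,2-U)$ with $U$ uniform on $[0,2]$. Add the remaining $B-K$ to a larger entry of one pair. Call the resulting law $\sigma_2$.

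Every $\mathbf x\in C$ has all coordinates above $1$. It wins $k_0$ and a smaller entry of each pair, which makes $m$ battlefields.

For arbitrary $\mathbf x\in\mathcal X$, let $W$ count the wins before the remainder is added. Adding the remainder cannot increase this count. Condition on $k_0$ and the matching. A pair $\{i,j\}$ yields one or two wins if $x_i+x_j>2$, and zero or one otherwise. So $W$ is a constant plus a sum of independent Bernoulli variables.

The pair $\{i,j\}$ contributes at most $(x_i+x_j)/2$ to the mean, and $k_0$ contributes $\mathbf 1\{x_{k_0}>1\}\le(x_{k_0}+1)/2$. These bounds sum to
$$\frac{b+1}2=m+\frac1{24}.$$
Thus (4) applies whenever one contribution is at least $\frac18$ below its bound.

*Step 3 (Allocations with a large coordinate).* Suppose $x_i>\frac54$ for some $i$, and let $J:=\{j:1<x_j\le\frac54\}$.

If $|J|\le K/2$, then $k_0\notin J$ with probability at least $\frac12$. In that event $k_0$ contributes either $0$ against a bound of at least $\frac12$, or $1$ against a bound above $\frac98$. By (4), the player loses with probability at least $\frac1{26}$.

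If $|J|>K/2$, then $i$ is matched to some $j\in J$ with probability $|J|/K>\frac12$. Given this, $y_j\ge\frac54$ with probability $\frac38$. Condition also on such a value of $y_j$, which leaves the other pairs independent. The pair $\{i,j\}$ now yields at most one win, against a bound $(x_i+x_j)/2>\frac98$. By (4), the player loses with probability at least $\frac12\cdot\frac38\cdot\frac1{13}=\frac3{208}$.

*Step 4 (Mixing).* Let $\sigma:=\frac1{16}\sigma_1+\frac{15}{16}\sigma_2$. Then $F_\sigma=1$ on $C$. Outside $C$, the player loses with probability at least $\min\{\frac1{64},\frac{45}{3328}\}>\frac1{75}$. □

## D The regret lower bound

*Full proof of Theorem 3(a).* Normalize $b=K+\frac1{12}$. Let $E:=E_r(\mathrm{Maj}_d)$, which is positive by Proposition 1, and fix $0<\varepsilon<E/4$.

*Step 1 (A smooth chart).* For $\mathbf z\in(1,b/K)^d$, define
$$\mathbf y(\mathbf z):=\begin{cases}\big(\mathbf z,\ B-\sum_kz_k\big),&b<B,\\[2pt]\big(\mathbf z,\ \lambda,\ B-\lambda-\sum_kz_k\big),&b=B,\end{cases}$$
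where $\lambda\in(0,\frac12)$. As $\mathbf z$ varies, together with $\lambda$ in the second case, these points fill an open subset of the relative interior of $\mathcal Y$. The finitely many observables are simultaneously $C^\infty$ on a dense open set. We can therefore fix $\lambda$ and a nonempty open $\Omega\subseteq(1,b/K)^d$ on which every $\rho_\ell(\mathbf y(\cdot))$ is $C^\infty$. If $b<B$, shrink $\Omega$ until its $\ell_1$-diameter is less than $B-b$.

*Step 2 (The hidden laws).* Theorem 1 gives $\mathbf c\in\Omega$ and laws $\pi^\pm$ on $\Omega$ such that
$$q^\pm:=\int\mathrm{Maj}_d(w(\mathbf c,\mathbf z))\,d\pi^\pm\qquad\text{satisfy}\qquad\Delta:=q^+-q^-\ge2E-\varepsilon .$$
Regard $\pi^\pm$ as laws on $\mathcal Y$ through $\mathbf y(\cdot)$. Then $R_\rho(\pi^+)=R_\rho(\pi^-)$. By absolute continuity, we can choose $0<\delta<b/K-1$ with
$$\pi^\pm\{\mathbf z:\ c_k\le z_k\le c_k+\delta\text{ for some }k\}\le\varepsilon.\tag{5}$$

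*Step 3 (Two uses of the spare budget).* Set $t_k:=c_k$ for $k\le d$ and $t_k:=1$ for $k>d$. Each threshold lies in $[1,b/K)$, so Lemma 1 supplies $C$ and $\sigma$. Every coordinate of an allocation in $C$ lies in $(1,\frac{13}{12})$.

The uniform allocation $\bar{\mathbf x}:=(b/K)\mathbf 1$ lies in $C$. It wins the first $K-1$ battlefields against every $\mathbf y(\mathbf z)$, so
$$F_{\pi^\pm}(\bar{\mathbf x})=1.\tag{6}$$
Next put
$$\theta:=b-\sum_{k<K}t_k-\delta\in\big(1,\tfrac{13}{12}\big),\qquad C^*:=\{\mathbf x\in C:x_K>\theta\}.$$
The set $C^*$ is nonempty, since it contains the allocation with $x_k=t_k+\delta/K$ for all $k<K$.

Let $\mathbf x\in C^*$ and $\mathbf z\in\Omega$. Then $\sum_{k<K}(x_k-t_k)<\delta$, so $c_k<x_k<c_k+\delta$ for $k\le d$. The outcomes on the other battlefields are fixed:

- If $b<B$, then $y_K=B-\sum_kz_k>b-\sum_kc_k>x_K$, so $\mathbf x$ loses battlefield $K$.
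- If $b=B$, then $y_K>2b/K-\frac12>\frac32$ and $y_{K-1}<\frac12$, so $\mathbf x$ loses battlefield $K$ and wins battlefield $K-1$.

In both cases $\mathbf x$ wins the game exactly when it wins a strict majority of the first $d$ battlefields. With (5), this gives
$$|F_{\pi^\pm}(\mathbf x)-q^\pm|\le\varepsilon\qquad(\mathbf x\in C^*).\tag{7}$$

*Step 4 (The atom).* Let $\mathbf y^*$ put $\theta$ on battlefield $K$ and $0$ on the first $m-1$ battlefields, and divide the rest equally among the other $m-1$. Each of those receives $(B-\theta)/(m-1)>2$. Hence an allocation in $C$ beats $\mathbf y^*$ if and only if it lies in $C^*$.

*Step 5 (The two opponents).* Put $\beta:=1-(q^++q^-)/2\in[0,1]$. With $\delta_{\mathbf y^*}$ the point mass at $\mathbf y^*$, define
$$\mu^\pm:=\frac{75\,\sigma+\beta\,\delta_{\mathbf y^*}+\pi^\pm}{76+\beta}.$$
Pushforward is linear, so $R_\rho(\mu^+)=R_\rho(\mu^-)$. Write $V^\pm:=(76+\beta)F_{\mu^\pm}-76$. There are three cases.

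- Outside $C$, Lemma 1 gives $V^\pm\le74+\beta+1-76\le0$.
- On $C\setminus C^*$, Step 4 gives $V^\pm\le75+0+1-76=0$.
- On $C^*$, Step 4 and (7) give $|V^+-\Delta/2|\le\varepsilon$ and $|V^-+\Delta/2|\le\varepsilon$.

Thus $V^++V^-\le2\varepsilon$ on all of $\mathcal X$, and $\sup V^+\ge\Delta/2-\varepsilon$. By (6), $\sup V^-\ge V^-(\bar{\mathbf x})\ge0$.

*Step 6 (Regret).* For every allocation, and hence for every randomized allocation, the regrets against $\mu^+$ and $\mu^-$ sum to at least
$$\frac{\Delta/2-3\varepsilon}{76+\beta}\ge\frac{E-4\varepsilon}{77}.$$
One of the two is therefore at least $(E-4\varepsilon)/154$.

Since $d-r\ge1$ and $K\le d+2$, we have $K-r\le3(d-r)$. Proposition 1 now gives
$$E\ge\frac1{12}\sqrt{1-r/d}\ge\frac1{12\sqrt3}\sqrt{1-r/K}.$$
Because $154\cdot12\sqrt3<4000$, taking $\varepsilon$ small enough completes the proof. □
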